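# BidVeil: A Crowdsensing Auction with Private Winners and Payments and an Order-Optimal Ratio to the Fractional Optimum

Claude

*Autonomous unpublished manuscript*

Abstract—**A crowdsensing platform that publishes its auction outcome may disclose the bids of its users. The BidGuard framework of Lin et al. protects the list of winners with approximate differential privacy, at an additive social cost proportional to the largest task-set size $K$. We present BidVeil, a polynomial-time auction that is truthful in expectation, ex post individually rational, and purely $\epsilon$-differentially private for winners and payments together. Let bids lie in $[1,R]$, let at most $f$ users be able to perform any one task, and put $\Lambda=\min\{f,H_K\}$, where $H_K$ is the harmonic number. The expected social cost of BidVeil is $O(\Lambda+R\min\{\Lambda,fe^{-\epsilon}\})$ times the fractional optimum, with no additive term. Against that benchmark, no private mechanism does better by more than an absolute constant, for any $f$, $K$, $R$ and $\epsilon$. Against the integral optimum, we prove matching lower bounds for polynomial-time mechanisms when one of $f$, $K$ is fixed and the other is unrestricted, assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$. We also show that the guarantee stated for BidGuard's log score function cannot be met by any mechanism.**

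## I. Introduction

Crowdsensing lets a platform buy measurements from people who already carry the necessary sensors. Sensing costs battery and time, so participants have to be paid, and a reverse auction is a natural way to decide whom to hire. A truthful auction, however, collects each user's real cost. Once its outcome is announced, competitors can try to work backwards to those costs.

Lin, Yang, Li, Xu and Xue [1] addressed this with BidGuard, which builds a cover of the tasks by repeated use of the exponential mechanism. For its linear score function (LIN), they state $(\epsilon(e-1)/e,\delta)$-differential privacy and, with high probability, social cost at most $H_K\mathcal{OPT}+gK\cdot O(\ln n)$. Here $n$ is the number of users, $g$ is the size of an optimal cover, and $K$ is the largest task-set size. For its log score function (LOG), they state the same privacy and social cost at most $2^tH_K\mathcal{OPT}$ with probability $1-e^{-t}$.

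Two questions remain. First, these bounds do not show how the cost depends on the privacy level or on the range of the bids. Second, the privacy proof covers only the selected users, although the platform also publishes payments computed from the exact bids.

This paper addresses both questions in the model of [1]. Bids lie in $[1,R]$, each task can be performed by at most $f$ users, and $\Lambda=\min\{f,H_K\}$. We write $\mathrm{LP}\le\mathcal{OPT}$ for the cost of an optimal fractional cover. Our results are the following.

- **A new mechanism.** BidVeil runs in polynomial time, is truthful in expectation and ex post individually rational, and is $\epsilon$-differentially private for winners and payments jointly. For any fixed $\gamma\in(0,1]$, its expected social cost is at most
$$\min\{R\Lambda,\ (1+\gamma)\Lambda+16Rfe^{-\epsilon}/\gamma\}\cdot\mathrm{LP}.$$
The factor does not depend on the number of users or tasks.
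- **Matching lower bounds.** With $\gamma=1$, this factor is optimal relative to $\mathrm{LP}$ up to an absolute constant, for all parameters. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, it is also optimal relative to $\mathcal{OPT}$ among polynomial-time mechanisms in two regimes. For fixed $f$ and unrestricted $K$ it is tight up to a constant. For large fixed $K$ and unrestricted $f$ it is tight up to $1+o(1)$.
- **The price of publishing payments.** The expected total payment is at most $8Rf\cdot\mathrm{LP}$. The order $Rf$ is necessary for every mechanism with the same incentive and privacy properties whose approximation ratio is at most $R/4$.
- **A comparison with BidGuard.** The privacy and cost claims made for LOG are incompatible. For fixed $R$ and privacy parameters, LIN has ratio $\Omega(K)$ on instances where BidVeil has ratio at most $2R$.

Section II discusses earlier work and Section III fixes the model. Section IV presents and analyzes BidVeil. Section V proves the lower bounds, and Section VI concludes.

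## II. Related Work

The closest work is BidGuard [1] and its journal extension [2], which also treats separate bids for separate tasks. Jin *et al.* [3] protect bids in an approximately truthful auction aimed at the total payment. Wang *et al.* [4] protect bids from an untrusted platform.

McSherry and Talwar [5] introduced the exponential mechanism. Huang and Kannan [6] made it exactly truthful for welfare problems, with an additive loss proportional to $1/\epsilon$, though it is not efficient in general. They privatize payments by adding noise, which preserves individual rationality only in expectation. They also point out an obstacle to ex post rationality. In a reverse auction, that obstacle forces every winner to be paid at least $R$, so BidVeil places its incentives in a bonus above $R$.

In the private set cover problem of Gupta *et al.* [7], the elements to be covered are secret. Here the costs are secret, as in Sealfon's model of private edge weights [8]. Imola, Pagh and Retschmeier [9] recently proved tight additive bounds in that model for spanning trees and matchings. Our lower bounds share with [8, 9] the idea of hiding cheap options among expensive ones.

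BidVeil uses several known ingredients. Its signals are a form of Warner's randomized response [10]. Its rounding combines Chvátal [11], Hochbaum [12] and the decomposition of Carr and Vempala [13], which Lavi and Swamy [14] brought into mechanism design. Paying a large bonus on a rare random event resembles the rebates of Babaioff, Kleinberg and Slivkins [15]. What we add is a duality analysis of the users who look cheap only because of noise, a private and ex post rational payment rule, and the matching bounds.

## III. Model and Problem Formulation

### A. System Model

There is a set $\mathcal T$ of $m$ tasks and a set $\mathcal U$ of $n$ users. User $i$ has a public task set $\Gamma_i\subseteq\mathcal T$ and a private cost $c_i\in[1,R]$, and submits a bid $b_i\in[1,R]$. The number $R>1$ is called $b_{max}$ in [1].

The class $\mathcal I(f,K)$ consists of the instances in which every task lies in at least two and at most $f$ task sets, and $|\Gamma_i|\le K$ for all $i$. We put $H_K=\sum_{j=1}^K1/j$ and $\Lambda=\min\{f,H_K\}$.

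A mechanism always outputs a *cover*, that is, a set $\mathcal S\subseteq\mathcal U$ with $\bigcup_{i\in\mathcal S}\Gamma_i=\mathcal T$. A winner $i\in\mathcal S$ receives $p_i$ and has utility $p_i-c_i$. Losers have payment and utility zero. Under truthful bidding, the social cost is $C(\mathcal S)=\sum_{i\in\mathcal S}b_i$.

### B. Threat Models

*Threats to Incentive:* A user may misstate her cost to raise her expected utility. As in [1], task sets are reported honestly and users do not collude.

*Threats to Privacy:* The platform is trusted and makes all random choices. An observer sees all winners and all payments, and may know every bid but one.

### C. Desired Properties

- **Computational Efficiency:** The running time is polynomial. Numerical inputs, including $e^\epsilon$, are taken to be rational, and we allow sampling from explicitly given rational distributions.
- **Ex Post Individual Rationality:** A truthful user has nonnegative utility with probability one.
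- **Truthfulness:** Whatever the others bid, $b_i=c_i$ maximizes the expected utility of user $i$.

*Definition 3.1:* An output $M(b)$ is $(\epsilon,\delta)$-differentially private if
$$\Pr[M(b)\in\mathcal O]\le e^\epsilon\Pr[M(b')\in\mathcal O]+\delta$$
for every event $\mathcal O$ and all $b,b'\in[1,R]^n$ that differ in one coordinate. When $\delta=0$, it is $\epsilon$-differentially private [16].

### D. Design Objective

Let $\mathcal{OPT}(b)$ be the least cost of a cover. A *fractional cover* is a vector $x\ge0$ with $\sum_{i:t\in\Gamma_i}x_i\ge1$ for every task $t$. For a cost vector $w$, let $\mathrm{LP}(w)$ be the least value of $w\cdot x$ over fractional covers. By duality,
$$\mathrm{LP}(w)=\max\Big\{\sum_t y_t:\ y\ge0,\ y(\Gamma_i)\le w_i\text{ for all }i\Big\},\tag{1}$$
where $y(\Gamma_i)=\sum_{t\in\Gamma_i}y_t$.

The *ratio* of a mechanism on a class of instances is the supremum of $E[C(\mathcal S)]/\mathcal{OPT}(b)$ over those instances and all bid profiles. Its *fractional ratio* has $\mathrm{LP}(b)$ in the denominator, and is therefore at least as large. We want both to be small. We use the following published results.

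**Theorem 1** ([11], [13]): The greedy algorithm finds, for any nonnegative costs $w$, a cover of cost at most $H_K\,\mathrm{LP}(w)$. Moreover, suppose a polynomial-time algorithm finds a cover of cost at most $\alpha\,\mathrm{LP}(w)$ for every $w\ge0$. Then, given a fractional cover $x$, one can compute in polynomial time an explicit distribution over covers that contains each user $i$ with probability at most $\alpha x_i$.

**Theorem 2** ([17], [18]):

1. For every fixed $d\ge3$, it is NP-hard to distinguish $d$-uniform hypergraphs on $\nu$ vertices that have a vertex cover of size at most $2\nu/d$ from those whose vertex covers all have size at least $3\nu/4$.
2. For every sufficiently large fixed $K$, unweighted set cover with sets of size at most $K$ is NP-hard to approximate within $\ln K-O(\ln\ln K)$.

Part 1 weakens the gap $\frac1{d-1}+\eta$ versus $1-\eta$ proved in [17] for every $\eta>0$. As noted there, vertex weights can be removed by duplicating vertices.

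## IV. BidVeil: An Auction with Private Winners and Payments

### A. Design Rationale

BidVeil reads each bid once and turns it into a private signal. Everything it publishes is computed from the signals. This creates two difficulties.

First, expensive users sometimes look cheap. We select winners only from the support of an optimal fractional cover, and use duality to show that few users can enter this support by looking cheaper.

Second, payments must induce truthful bidding although they depend only on signals. We reserve a fixed probability for a *probe*, which gives the user the lowest proxy bid and records a noisy comparison of her real bid with a random threshold. A bonus attached to probes exactly offsets the gain from underbidding.

### B. Design of BidVeil

The mechanism uses a public price grid $v_0<\dots<v_L=R$, specified in Section IV-C. The *level* of a bid $z$ is $\ell(z)=\min\{k:v_k\ge z\}$.

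> **Algorithm 1: BidVeil**
>
> *Input:* task sets, bids $b$, and parameters $\epsilon>0$, $\gamma\in(0,1]$.
>
> 1. Draw an independent signal for each user by (2), and form the proxy bids $w$.
> 2. Compute the optimal fractional cover $x(w)$.
> 3. Draw a cover $\mathcal S$ with the marginals (3).
> 4. Pay the winners by (4), and publish $\mathcal S$ and the payments.

*1) Signaling Phase*

Put $Z=e^\epsilon+L+1$ and $W=(L+1)(e^\epsilon+1)$. A signal is either a level $k\in\{0,\dots,L\}$ or a probe $(h,s)\in\{0,\dots,L\}\times\{0,1\}$. A bid of level $\ell$ produces them with probabilities
$$Q(k\mid\ell)=\frac1Z\begin{cases}e^\epsilon,&k=\ell,\\1,&k\ne\ell,\end{cases}\qquad Q((h,s)\mid\ell)=\frac1{ZW}\begin{cases}e^\epsilon,&s=\mathbf 1[\ell>h],\\1,&\text{otherwise.}\end{cases}\tag{2}$$
The levels have total probability $(e^\epsilon+L)/Z$, and the probes have total probability $1/Z$. The *proxy bid* $w_i$ is $v_k$ if the signal is the level $k$, and $v_0$ if it is a probe.

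*2) Winner Selection Phase*

Let $x(w)$ be the lexicographically smallest optimal fractional cover for the costs $w$. It is a vertex of the feasible region, so it has at most $m$ nonzero coordinates. We draw a cover in which, given the signals, user $i$ wins with probability exactly
$$X_i(w)=\min\{1,\Lambda x_i(w)\}.\tag{3}$$

To do so, first draw a cover from a distribution with known marginals $\pi_i\le X_i(w)$. If $\Lambda=H_K$, Theorem 1 provides one. If $\Lambda=f$, use the single cover $\{i:x_i(w)\ge1/f\}$. Then add each unselected user $i$ with probability $(X_i(w)-\pi_i)/(1-\pi_i)$.

*3) Payment Determination Phase*

Let $a_{i,k}=X_i(v_k,w_{-i})$ for $0\le k\le L$, let $a_{i,L+1}=0$, and put $q_{i,h}=a_{i,h}-a_{i,h+1}$. A winner $i$ receives
$$p_i=\begin{cases}R+W(R-v_h)\,q_{i,h}/a_{i,0},&\text{if her signal is a probe }(h,1),\\R,&\text{otherwise.}\end{cases}\tag{4}$$
In the first case $a_{i,0}$ is her winning probability, so it is positive.

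### C. Design of the Price Grid

Define
$$\mu=Re^{-\epsilon}/\gamma,\qquad\theta=\max\{1,\mu\},\qquad\rho=\min\{R\Lambda,\ (1+\gamma)\Lambda+16\mu f\}.$$

**Flat grid:** If $\rho=R\Lambda$, take $L=0$ and $v_0=R$.

**Geometric grid:** Otherwise $R>1+\gamma+16\mu\ge\theta$, because $\Lambda\le f$. Let $L$ be the largest integer with $R(1+\gamma)^{-L}\ge\theta$, and set $v_k=R(1+\gamma)^{k-L}$. Then $\theta\le v_0<(1+\gamma)\theta$, and
$$v_{\ell(z)}\le(1+\gamma)\theta z\quad\text{for all }z\in[1,R].\tag{5}$$
The floor $\theta$ limits how cheap the noise can make a user appear.

### D. Analysis of BidVeil

**Theorem 3:** Let $\epsilon>0$ and $\gamma\in(0,1]$. On $\mathcal I(f,K)$, BidVeil runs in time polynomial in the input size and $1/\gamma$, and is truthful in expectation and ex post individually rational. Its winners and payments are jointly $\epsilon$-differentially private. It selects at most $m$ users, and for every bid profile $b$,
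$$E[C(\mathcal S)]\le\min\Big\{R\Lambda,\ (1+\gamma)\Lambda+\frac{16Rfe^{-\epsilon}}\gamma\Big\}\mathrm{LP}(b),\qquad E\Big[\sum_ip_i\Big]\le8Rf\,\mathrm{LP}(b).$$

*Proof:* We have $L\le(\log_2R)/\gamma$. The mechanism evaluates $x(\cdot)$ at most $2n+1$ times and rounds once, so it is efficient. Every winner lies in the support of $x(w)$, so there are at most $m$ winners.

By (2), changing one bid changes the probability of any vector of signals by a factor of at most $e^\epsilon$. The winners and payments depend only on this vector, public data and fresh randomness. This proves privacy. The remaining claims are Lemmas 4.1, 4.3 and 4.4. ■

*Lemma 4.1:* BidVeil is ex post individually rational and truthful in expectation.

*Proof:* Let $w,w'$ differ only in coordinate $i$. Adding the inequalities $w\cdot x(w)\le w\cdot x(w')$ and $w'\cdot x(w')\le w'\cdot x(w)$ gives
$$(w_i'-w_i)\big(x_i(w')-x_i(w)\big)\le0.$$
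Thus $X_i$ is non-increasing in $w_i$, and all $q_{i,h}$ are nonnegative. Every winner is therefore paid at least $R\ge c_i$.

For truthfulness, fix user $i$ and condition on the other users' signals, whose distribution does not depend on her bid. Drop the index $i$, and suppose she submits a bid of level $\ell$. By (2) and (3), she wins with probability
$$\frac1Z\Big(a_0+\sum_{k=0}^La_k+(e^\epsilon-1)a_\ell\Big).$$
Given the probe $(h,1)$, she wins with probability $a_0$. Her expected bonus above $R$ is therefore
$$\sum_{h=0}^LQ((h,1)\mid\ell)\,W(R-v_h)q_h=\frac1Z\sum_{h=0}^L\big(e^\epsilon-(e^\epsilon-1)\mathbf 1[h\ge\ell]\big)(R-v_h)q_h.\tag{6}$$
This also holds when $a_0=0$, since then every $q_h$ vanishes.

If her cost is $c$, her expected utility is $R-c$ times her winning probability, plus (6). Since $a_\ell=\sum_{h\ge\ell}q_h$, this equals a term independent of $\ell$ plus
$$\frac{e^\epsilon-1}Z\sum_{h=\ell}^L(v_h-c)\,q_h.$$
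The summands are nonnegative for $h\ge\ell(c)$ and nonpositive for $h<\ell(c)$. Hence $\ell=\ell(c)$ is optimal. ■

The next lemma counts the users who could enter the fractional solution if their own price alone were lowered.

*Lemma 4.2:* For a positive cost vector $w$ and a number $v>0$, let
$$\mathcal N(w,v)=\{i:\ w_i\ge v\text{ and }x_i(v,w_{-i})>0\}.$$
Then $|\mathcal N(w,v)|\le f\,\mathrm{LP}(w)/v$.

*Proof:* Let $y$ be optimal in (1) for $w$. Take $i\in\mathcal N(w,v)$, put $w'=(v,w_{-i})$, and suppose that $y(\Gamma_i)<v$. Then $y$ is dual feasible for $w'$. Its value is $\mathrm{LP}(w)\ge\mathrm{LP}(w')$, so it is dual optimal for $w'$. Its $i$-th constraint is slack, so complementary slackness gives $x_i(w')=0$, a contradiction.

Hence $y(\Gamma_i)\ge v$ for all $i\in\mathcal N(w,v)$, and
$$v\,|\mathcal N(w,v)|\le\sum_{i\in\mathcal U}y(\Gamma_i)\le f\sum_ty_t=f\,\mathrm{LP}(w).\qquad■$$

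*Lemma 4.3:* $E[C(\mathcal S)]\le\rho\,\mathrm{LP}(b)$. Moreover, $V=E[\mathrm{LP}(w)]$ satisfies $V\le4v_0\,\mathrm{LP}(b)$.

*Proof:* With the flat grid, every $w_i$ equals $R$, so $b\le w\le Rb$. Thus $V\le R\,\mathrm{LP}(b)$ and $E[C(\mathcal S)]\le\Lambda V$, which gives both claims.

Now take the geometric grid, and write $\ell_i=\ell(b_i)$. Each value $v_k$ with $k>\ell_i$ is taken by $w_i$ with probability $1/Z\le e^{-\epsilon}$. Also $\sum_kv_k\le R(1+\gamma)/\gamma\le2R/\gamma$. By (5) and $b_i\ge1$,
$$E[w_i]\le v_{\ell_i}+2\mu\le\big((1+\gamma)\theta+2\mu\big)b_i.$$
Evaluating $w$ on a fixed optimal fractional cover for $b$ yields
$$V\le\big((1+\gamma)\theta+2\mu\big)\mathrm{LP}(b)\le4\theta\,\mathrm{LP}(b).\tag{7}$$
Since $\theta\le v_0$, the second claim follows.

Call user $i$ *underpriced* if $w_i<b_i$ and $x_i(w)>0$. By (3),
$$b_iX_i(w)\le\Lambda w_ix_i(w)+R\cdot\mathbf 1[i\text{ is underpriced}].\tag{8}$$

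Fix $k$ with $v_k<b_i$, that is, $k<\ell_i$. Then $\Pr[w_i=v_k]=\kappa_k/Z$, where $\kappa_0=2$ and $\kappa_k=1$ for $k\ge1$. On the other hand, $\Pr[w_i\ge v_k]\ge e^\epsilon/Z$. The event $x_i(v_k,w_{-i})>0$ is independent of $w_i$, so
$$\Pr[w_i=v_k,\ x_i(w)>0]\le\kappa_ke^{-\epsilon}\Pr[i\in\mathcal N(w,v_k)].$$
Sum over $i$ and $k<\ell_i$, and apply Lemma 4.2. The expected number of underpriced users is at most
$$e^{-\epsilon}fV\sum_{k=0}^L\frac{\kappa_k}{v_k}\le\frac{e^{-\epsilon}fV}\theta\Big(2+\frac1\gamma\Big)\le\frac{3e^{-\epsilon}fV}{\gamma\theta}.$$

Thus (8) gives $E[C(\mathcal S)]\le(\Lambda+3\mu f/\theta)V$. Substituting the first bound in (7),
$$\frac{E[C(\mathcal S)]}{\mathrm{LP}(b)}\le(1+\gamma)\theta\Lambda+2\mu\Lambda+3(1+\gamma)\mu f+\frac{6\mu^2f}\theta.$$
We have $\mu\le\theta\le1+\mu$, $\Lambda\le f$ and $\gamma\le1$. The right side is therefore at most $(1+\gamma)\Lambda+(2+2+6+6)\mu f=\rho$. ■

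*Lemma 4.4:* $E[\sum_ip_i]\le8Rf\,\mathrm{LP}(b)$.

*Proof:* Every proxy bid is at least $v_0$, so $E|\mathcal S|\le\Lambda V/v_0$. By (6), the expected bonus of user $i$, given the other signals, is at most $R\sum_hq_{i,h}=Ra_{i,0}$. This is at most $R\cdot\mathbf 1[i\in\mathcal N(w,v_0)]$. By Lemma 4.2, the expected sum of the bonuses is at most $RfV/v_0$. The expected total payment is thus at most $R(\Lambda+f)V/v_0$, and Lemma 4.3 finishes the proof. ■

*Remarks:* If $\epsilon\ge\ln\big(16Rf/(\gamma^2\Lambda)\big)$, the ratio is at most $(1+2\gamma)\Lambda$, which nearly recovers the classical non-private guarantee. At the other extreme, if $e^\epsilon\le16f/\Lambda$, BidVeil uses the flat grid and its outcome ignores the bids. Theorem 4 shows that, in this range, using the bids could improve the worst-case fractional ratio by only a constant factor.

## V. Performance Evaluation

We evaluate BidVeil analytically, by comparing it with all private mechanisms and then with BidGuard.

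### A. Evaluation Setup

Put
$$\lambda=fe^{-\epsilon},\qquad\Phi=\Lambda+R\min\{\Lambda,\lambda\}.$$
By Theorem 3, BidVeil with $\gamma=1$ has fractional ratio at most $16\Phi$.

The *$N$-fold cloning* of a base instance replaces each user by a *group* of $N$ users with the same task set. It multiplies $f$ by $N$ and leaves $K$ unchanged. A clone is *cheap* if she bids $1$ and *expensive* if she bids $R$. If every group contains a cheap clone, then $\mathcal{OPT}$ and $\mathrm{LP}$ equal their values for the base instance with unit costs.

### B. Evaluation of Social Cost

The following bounds assume neither truthfulness nor privacy of the payments.

**Theorem 4:** Fix $R>1$, $\epsilon>0$ and $0\le\delta\le1/8$. Consider any mechanism whose winner set is $(\epsilon,\delta)$-differentially private.

1. For all $f\ge2$ and $K\ge1$, its fractional ratio on $\mathcal I(f,K)$ is at least $\Phi/64$.

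Suppose in addition that it runs in polynomial time and that $\mathrm{NP}\not\subseteq\mathrm{BPP}$.

2. For fixed $f\ge2$ and unrestricted $K$, its ratio is at least $(f+Rfe^{-\epsilon})/90$.
3. If $\delta=0$, then for sufficiently large fixed $K$ and unrestricted $f$, its ratio is at least $R(\ln K-O(\ln\ln K))$.

For comparison, BidVeil achieves $2f+16Rfe^{-\epsilon}$ in the setting of part 2, and $R(\ln K+1)$ in that of part 3. The proof uses two lemmas, both under the privacy hypothesis of the theorem.

*Lemma 5.1:* On the instance with one task and $f$ users, the ratio $r$ is at least $R\min\{1,\lambda\}/7$.

*Proof:* Put $\eta=(r-1)/(R-1)$. Let $P_j$ be the distribution of $\mathcal S$ when user $j$ bids $1$ and all others bid $R$. Let $P_{jk}$ be its distribution when $j$ and $k$ bid $1$ and all others bid $R$. In both cases $\mathcal{OPT}=1$.

Under $P_{jk}$, the cost is at least $1$, and at least $R$ if neither $j$ nor $k$ wins. Hence
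$$P_{jk}[j\in\mathcal S]+P_{jk}[k\in\mathcal S]\ge1-\eta.$$
Under $P_j$, the cost is at least $1+(R-1)|\mathcal S\setminus\{j\}|$. Together with privacy, this gives
$$\eta\ge\sum_{k\ne j}P_j[k\in\mathcal S]\ge e^{-\epsilon}\sum_{k\ne j}\big(P_{jk}[k\in\mathcal S]-\delta\big).$$
Averaging over $j$ yields $\eta\ge e^{-\epsilon}(f-1)\big((1-\eta)/2-\delta\big)$. Since $f-1\ge f/2$,
$$\eta\ge\frac{(1-2\delta)(f-1)}{2e^\epsilon+f-1}\ge\frac34\cdot\frac\lambda{4+\lambda}\ge\frac{\min\{1,\lambda\}}7.$$
The claim follows from $r=1+(R-1)\eta$. ■

*Lemma 5.2:* Suppose a base instance has $\nu$ users and all its covers have size at least $3\nu/4$. Take its $N$-fold cloning with $N=\lceil2e^\epsilon\rceil+1\le4e^\epsilon$. Independently in each group, toss a fair coin and make either one uniformly random clone or one uniformly random pair of clones cheap. Make all other clones expensive. Then the social cost, averaged over the bids and the mechanism, is at least $R\nu/8$.

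*Proof:* Call a group *single* or *double* according to its number of cheap clones. For a group $G$ and $J\subseteq G$, write $\Pr[\,\cdot\mid J]$ for probability conditioned on $J$ being its set of cheap clones. Let $\alpha_G$ be the average of $\Pr[k\in\mathcal S\mid\{j,k\}]$ over ordered pairs of distinct $j,k\in G$.

The expected number of cheap winners in $G$, counted only when $G$ is double, is $\frac12\cdot2\alpha_G=\alpha_G$. By privacy, the expected number of expensive winners in $G$, counted only when $G$ is single, is
$$\frac1{2N}\sum_{j\in G}\sum_{k\in G\setminus\{j\}}\Pr[k\in\mathcal S\mid\{j\}]\ge\frac{N-1}{2e^\epsilon}\max\{\alpha_G-\delta,0\}\ge\alpha_G-\delta.$$
Sum over the groups, and add the expensive winners in double groups to both sides. This gives
$$E[\text{number of expensive winners}]\ge E[\text{number of winners in double groups}]-\delta\nu.$$
On average $\nu/2$ groups are double, and a cover misses at most $\nu/4$ groups. The right side is thus at least $\nu/4-\delta\nu\ge\nu/8$. ■

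*Proof of Theorem 4:*

*Part 1.* Let $r$ be the fractional ratio. For an integer $d$ with $2\le d\le\Lambda/4$, let $B_d$ be the instance with $4d$ users and one task for each $d$-subset of users, which exactly those users can perform.

Each user has at most $2^{4d}\le e^{3d}\le K$ tasks, because $3d\le\Lambda-1\le\ln K$. A cover omits fewer than $d$ users, so it has size at least $3d$. With unit costs, the vector $x_i=1/d$ shows that $\mathrm{LP}\le4$.

If $\Lambda\ge8$, take $d=\lfloor\Lambda/4\rfloor\ge\Lambda/6$. Unit bids on $B_d$ give $r\ge3d/4\ge\Lambda/8$. If $\Lambda<8$, the same bound follows from $r\ge1$.

Next put $M=\min\{\Lambda,\lambda\}$. If $M<8$, Lemma 5.1 gives $r\ge RM/56$. If $M\ge8$, apply Lemma 5.2 to $B_d$ with $d=\lfloor M/4\rfloor\ge M/6$. The cloned instance lies in $\mathcal I(f,K)$, since $dN\le(\lambda/4)\cdot4e^\epsilon=f$. Its average cost is at least $Rd/2$, while $\mathrm{LP}\le4$ on every sampled profile. Hence $r\ge RM/48$.

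In all cases $\Phi=\Lambda+RM\le8r+56r$.

*Part 2.* Let $r$ be the ratio. View the vertices of a hypergraph as users and its edges as tasks.

For $f\ge3$, run the mechanism with unit bids on the instances of Theorem 2(1) with $d=f$. The expected cost is at most $2r\nu/f$ in the first case and at least $3\nu/4$ in the second. If $r<3f/8$, the average of a constant number of independent runs distinguishes the cases with bounded error. Hence $r\ge3f/8$. This bound is trivial for $f=2$.

If $\lambda<12$, Lemma 5.1 gives $r\ge R\lambda/84$. Otherwise let $d=\lfloor\lambda/4\rfloor$, so that $d\ge3$, $d\ge3\lambda/16$ and $dN\le f$. Apply the cloning and random bids of Lemma 5.2 to the $d$-uniform instances of Theorem 2(1). The expected cost is at most $2r\nu/d$ in the first case and at least $R\nu/8$ in the second. The cost divided by $\nu$ lies in the fixed interval $[0,RN]$, so sampling again distinguishes the cases unless $r\ge Rd/16\ge R\lambda/86$.

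Thus $f+R\lambda\le(8/3+86)r\le90r$.

*Part 3.* Let $r$ be the ratio, and put $\eta=1/\ln K$. Take any unweighted set cover instance with sets of size at most $K$ and optimum $g$. Form its $N$-fold cloning with $N=1+\lceil e^{2\epsilon}/\eta\rceil$. Independently in each group, make one uniformly random clone cheap and the rest expensive.

Moving the cheap position within a group changes two bids. In the notation of Lemma 5.2, it follows that
$$\Pr[k\in\mathcal S\mid\{j\}]\ge e^{-2\epsilon}\Pr[k\in\mathcal S\mid\{k\}].$$
Summing over $j\ne k$ shows that the expected number of expensive winners is at least $(N-1)e^{-2\epsilon}\ge1/\eta$ times the expected number of cheap winners. The former is at most $rg/R$, so $E|\mathcal S|\le(1+\eta)rg/R$.

The groups containing winners cover the base instance. By Markov's inequality, this cover has size at most $(1+\eta)^2rg/R$ with probability at least $\eta/(1+\eta)$. Repeating a constant number of times gives a bounded-error approximation algorithm. Theorem 2(2) then forces $(1+\eta)^2r/R\ge\ln K-O(\ln\ln K)$, which proves the claim. ■

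In the experiments of [1], each user senses within a disk. For such instances we can match the lower bound against the integral optimum without any complexity assumption.

*Corollary 5.3:* Suppose the tasks are points in the plane and each $\Gamma_i$ consists of the tasks in a given disk. The best ratio of an $\epsilon$-differentially private mechanism is $\Theta(1+R\min\{1,fe^{-\epsilon}\})$. It is attained in expected polynomial time with the incentive and privacy properties of Theorem 3.

*Proof:* The instance of Lemma 5.1 is a disk instance, which gives the lower bound.

For disks and any nonnegative costs $w$, Chan *et al.* [19] give a randomized polynomial-time algorithm whose cover has expected cost $O(1)\cdot\mathrm{LP}(w)$. Repeat it until the cost is at most twice this bound. This yields, in expected polynomial time, an algorithm as in Theorem 1 with an absolute constant $\alpha$. Section IV uses only the inequalities $1\le\Lambda\le f$ and the ability to round with the marginals (3). It therefore applies with $\Lambda=\min\{f,\alpha\}$ and $\gamma=1$. ■

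### C. Evaluation of Total Payment

BidVeil pays every winner at least $R$, and occasionally much more. When the social cost is required to be low, its expected total payment is nevertheless of the best possible order.

**Theorem 5:** Consider a mechanism that is truthful in expectation and ex post individually rational, and whose winners and payments are jointly $\epsilon$-differentially private for some finite $\epsilon$. Suppose its ratio on the instance with one task and $f$ users is $r\le R/4$. Then on some profile with $\mathcal{OPT}=1$, its expected total payment is at least $R(f-1)/8$.

*Proof:* When $b_i=R$, the event that $i$ wins and is paid less than $R$ has probability zero. By pure privacy, it has probability zero for every $b_i$.

Put $\beta=2r\le R/2$. Define $P_j$ and $P_{jk}$ as in Lemma 5.1, but with the other users bidding $\beta$. Under $P_{jk}$, the probability that neither $j$ nor $k$ wins is at most $r/\beta=1/2$.

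Consider the profile in which $j$ has cost $1$ and all others have cost $\beta$. A user $k\ne j$ could bid $1$ and obtain expected utility at least $(R-\beta)P_{jk}[k\in\mathcal S]$. By truthfulness, her honest expected utility is at least as large, and hence so is her expected payment.

Summing over ordered pairs $(j,k)$, the expected total payments on these $f$ profiles add up to at least $\frac R2\cdot\frac12\binom f2$. One of them is therefore at least $R(f-1)/8$. ■

### D. Comparison with BidGuard

*Proposition 5.4:* Let $\delta\le1/2$, and consider one task and $n\ge10e^\epsilon$ users. For every mechanism with an $(\epsilon,\delta)$-differentially private winner set, some profile has $\mathcal{OPT}=1$ and $\Pr[C(\mathcal S)<R]\le0.6$.

*Proof:* When everyone bids $R$, some user $j$ has $\Pr[\mathcal S=\{j\}]\le1/n$. Lower her bid to $1$. The cost is now below $R$ only if $\mathcal S=\{j\}$, and this has probability at most $e^\epsilon/n+\delta\le0.6$. ■

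*The log score function.* With $t=1$, [1, Theorem 6] promises cost at most $2$ on this instance with probability at least $1-1/e>0.6$. For $R>2$, its privacy and cost claims therefore cannot both hold.

*The linear score function.* Proposition 5.4 also shows that the constant hidden in $gK\cdot O(\ln n)$ must depend on $R$. BidVeil has at most $m\le gK$ winners, so its cost never exceeds $RgK$. It thus satisfies the bound of [1, Theorem 5] with probability one, in addition to the bounds of Theorem 3.

The factor $K$ in LIN's bound is not an artifact of the analysis. Take $K$ tasks, one user who covers all of them and bids $1$, and for each task one user who covers only that task and bids $R$. Here $f=2$ and $\mathcal{OPT}=1$. LIN's selection weights lie in $[1,e^{\epsilon'}]$, where $\epsilon'=\epsilon/(e(R-1)\ln(e/\delta))$. Each single-task user is therefore chosen before the all-task user with probability at least $1/(1+e^{\epsilon'})$. The expected cost of LIN is at least $RK/(1+e^{\epsilon'})$, while that of BidVeil is at most $2R$.

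## VI. Conclusion

BidVeil makes both the winners and the payments of a crowdsensing auction purely differentially private, while remaining efficient, truthful in expectation and ex post individually rational. Together with the lower bounds, it shows that the best ratio to the fractional optimum is $\Theta(\Lambda+R\min\{\Lambda,fe^{-\epsilon}\})$ for all parameters. Against the integral optimum, we obtained matching bounds for disk instances and, assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$, for polynomial-time mechanisms when $f$ or $K$ is unrestricted. We have not determined the best ratio to the integral optimum on general instances when both parameters are restricted or when the running time is unlimited.
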